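# HOW SPARSE CAN A RANDOM COLUMN MIXER BE? TIGHT BOUNDS FOR OBLIVIOUS COHERENCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensing matrix with repeated columns can be made incoherent by multiplying it on the right by a random mixer. The diagonal-dominant Gaussian random rotator (DogRot) combines all $n$ columns into each new one. We determine how many must be combined when the mixer is drawn without looking at the matrix. Consider matrices with $n$ unit-norm columns and stable rank at least $p/2$, where $\log^2 n\le p\le n/\log^2 n$. Let the target coherence $\nu$ lie between a large multiple of $\sqrt{\log n/p}$ and a small constant. We prove that the optimal number of nonzeros per column of the mixer is

$$\Theta\!\left(\frac{\log n}{\nu\,\log(\nu^2p/\log n)}\right).$$

At the smallest such $\nu$ this is $\Theta(\sqrt{p\log n})$. The lower bound allows arbitrary weights and support patterns. When $p$ is at least a fixed power of $n$, and $n$ is a power of two, a block-Hadamard version of DogRot attains the optimal order. When $\log p=o(\sqrt{\log n})$, no mixer of DogRot's skew-symmetric form attains it. A mixer that draws on a small set of hub columns attains it throughout the range.

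## 1 INTRODUCTION

Compressed sensing recovers a sparse vector $x\in\mathbb R^n$ from measurements $y=Ax$. A classical certificate of recoverability is small *mutual coherence* (Donoho & Elad, 2003),

$$\mu(A)=\max_{i\ne j}\frac{|\langle a_i,a_j\rangle|}{\|a_i\|_2\|a_j\|_2}.$$

We set $\mu(A)=1$ if a column vanishes. Parallel columns stay parallel under every left preconditioner. Anonymous (2026) therefore proposed to change the columns themselves, writing

$$y=(AQ)(Q^{-1}x). \tag{1}$$

Their mixer, DogRot, is $Q=I+S$ with $S$ skew-symmetric Gaussian. They bound $\mu(AQ)$ and give conditions under which the largest entries of $Q^{-1}x$ still mark the support of $x$. DogRot has $n^2$ nonzero entries, and they leave structured mixers for future work.

This paper finds how far the number of nonzeros can be reduced. We keep DogRot's main practical feature, that $Q$ is drawn independently of $A$. There are three results.

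- We determine the optimal column sparsity up to absolute constants, for the range of parameters in the abstract (Theorem 3.1).
- For $p\ge n^\beta$ and $n$ a power of two, we attain that order with a mixer of the form identity plus skew-symmetric, with constants depending on $\beta$ and on the size of its entries. It has an explicit sparse inverse, which preserves the dominant support of sufficiently sparse signals with bounded dynamic range (Section 3.3.2).
- For $\log p=o(\sqrt{\log n})$, we show that this form is necessarily suboptimal (Proposition 3.3).

The results concern coherence and the exact inverse. They give no error bound for a particular solver, and the constants are not optimized.

## 2 Background: Oblivious Mixing of Coherent Sensing Matrices

### 2.1 Sensing Matrices and Oblivious Mixers

No mixer decorrelates a rank-one matrix, so some spread of the columns must be assumed. We measure it by the stable rank $\|A\|_F^2/\|A\|_2^2$.

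**Definition 2.1 (Matrix class).** For an integer $p$, let $\mathcal A_{n,p}$ be the set of real matrices with $n$ unit-norm columns, any number of rows, and $\|A\|_2^2\le 2n/p$.

The class contains every unit-norm tight frame in $\mathbb R^p$. It also contains matrices of coherence one in which every column is repeated $n/p$ times. For large $p$ it excludes matrices in which a constant fraction of all column pairs are nearly parallel, since these have bounded stable rank.

**Definition 2.2 (Oblivious mixer).** An oblivious mixer is a random invertible matrix $Q\in\mathbb R^{n\times n}$ whose distribution does not depend on $A$. It is *$k$-sparse* if each column has at most $k$ nonzero entries.

### 2.2 Prior Work

Anonymous (2026) and Feng (2026), who combines DogRot with a left projector, study dense mixers. Chenakkod et al. (2026) study sparse oblivious perturbations, but these are additive and target the condition number.

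The closest lower bound is that of Nelson & Nguyễn (2013). They show that a matrix with $n$ columns, coherence $\nu$, and $p\asymp\nu^{-2}\log n$ rows needs $\Omega(\log n/(\nu\log(1/\nu)))$ nonzeros in some column, provided $p\lesssim n/\log(1/\nu)$. This applies to mixers by letting $A$ repeat the standard basis. For oblivious mixers we remove the factor $\log(1/\nu)$, which has order $\log n$ when $p$ is a power of $n$. We do not close the corresponding gap for sparse incoherent matrices.

The closest upper bounds are sparse Johnson–Lindenstrauss transforms (Dasgupta et al., 2010; Kane & Nelson, 2014; Cohen, 2016). They achieve our trade-off when the designer may choose the output coordinates. A mixer can only choose columns of an unknown matrix, and several chosen columns may be equal. Kane & Nelson (2014) showed that such collisions cost nearly an extra logarithm in the transform of Dasgupta et al. (2010). Our hub mixer avoids that loss for every matrix in the class.

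Our lower bound adapts the spread argument of Alweiss et al. (2021) and Frankston et al. (2021), in the planted form of Mossel et al. (2022). Our constructions use the block-sparse sign vectors of Kane & Nelson (2014), Maurey's sampling argument (Pisier, 1981), and randomized Hadamard matrices as in Ailon & Chazelle (2009).

## 3 Optimal Sparse Mixers

### 3.1 Sparse Mixing as a Design Problem

Let $k^\star(n,p,\nu)$ be the least $k$ for which some $k$-sparse oblivious mixer satisfies

$$\Pr\{\mu(AQ)\le\nu\}\ge\tfrac12\qquad\text{for every }A\in\mathcal A_{n,p}. \tag{2}$$

Throughout the paper, write

$$\ell=\log n,\qquad R=\frac{\nu^2p}{\ell},\qquad t=\frac{\ell}{\log R},\qquad k_0=\frac t\nu. \tag{3}$$

The parameter $R$ measures the slack in the target. For $\ell=o(p)$, a $p\times n$ Gaussian matrix has coherence about $2\sqrt{\ell/p}$ (Cai & Jiang, 2012). Constant $R$ therefore asks for Gaussian-level coherence.

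**Theorem 3.1 (Optimal sparsity).** *There are absolute constants $c,C>0$ such that, whenever $n\ge C$, $\log^2n\le p\le n/\log^2n$, $R\ge C$, and $\nu\le c$,*

$$c\,k_0\le k^\star(n,p,\nu)\le C\,k_0 .$$

This follows from Theorems 3.2 and 3.5 below.

### 3.2 Lower Bounds

#### 3.2.1 Arbitrary Mixers

The lower bound needs neither invertibility nor equal column sparsities.

**Theorem 3.2 (Sparsity lower bound).** *For each $\eta>0$ there are $c,C>0$ with the following property. Let $n\ge C$, $p\le n/\log^2n$, $R\ge C$, and $\nu\le c$. Let $Q$ be any random $n\times n$ matrix with at most $cnk_0$ nonzero entries in total. Then some fixed $A\in\mathcal A_{n,p}$, whose columns are signed standard basis vectors, satisfies $\Pr\{\mu(AQ)\le\nu\}\le\eta$.*

The proof is in Appendix A. The difficulty is that the columns of $Q$ may overlap arbitrarily, so their images are dependent. We extract a subfamily whose large entries are spread out, and show that one of its images aligns with a fixed mixed column.

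Obliviousness is essential here. Suppose $A$ repeats the standard basis of $\mathbb R^p$ and $p\ge n^\beta$. A mixer that knows $A$ can approximate the polynomial matrices of DeVore (2007), restricted to $O_\beta(1/\nu)$ evaluation points. It then reaches coherence $\nu$ with $O_\beta(1/\nu)$ nonzeros per column. For constant $R$ this is smaller than $k_0$ by a factor of order $\log n$.

#### 3.2.2 Mixers with Sparse Rows

A $k$-sparse matrix $I+S$ with $S^T=-S$ also has at most $k$ nonzeros in each row. This imposes a second constraint.

**Proposition 3.3 (Cost of sparse rows).** *Let $p\le n^{1/8}$, $R\ge1$, $\nu\le1/40$, and $u=\lfloor\ell/(4\log(2p))\rfloor$. Suppose every row and column of a random matrix $Q$ has at most $u^2/(20\nu)$ nonzeros. Then some $A\in\mathcal A_{n,p}$ satisfies $\Pr\{\mu(AQ)\le\nu\}=o(1)$ as $n\to\infty$.*

The proof is in Appendix B. If $\log p=o(\sqrt{\log n})$ and $R\ge e$, then $u^2/t\to\infty$. In that regime of Theorem 3.1, no sparsification of DogRot has optimal order.

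### 3.3 Matching Constructions

#### 3.3.1 The Hub Mixer

To avoid Proposition 3.3, we concentrate the mixing in a few dense rows.

**Definition 3.4 (Hub mixer).** Given integers $k,b$, put $m=kb$ and split $[m]$ into $k$ groups of size $b$. A *group sign vector* in $\mathbb R^m$ has one uniformly placed, uniformly signed entry $\pm1$ in each group, independently across groups. Let $\Xi\in\mathbb R^{m\times n}$ have independent group sign vectors as columns. Independently draw *hubs* $h_1,\dots,h_m$ uniformly from $[n]$, with replacement. Put $E=[e_{h_1},\dots,e_{h_m}]$ and

$$Q=I+\tau E\,\Xi, \tag{4}$$

where $\tau\ge n$ is chosen to make $Q$ invertible.

Such a $\tau$ exists because $\det Q$ is a nonzero polynomial in $\tau$. The mixer is $(k+1)$-sparse.

**Theorem 3.5 (Coherence of the hub mixer).** *There are absolute constants $C_0,C$ with the following property. Let $n\ge C$, $\log^2n\le p\le n$, $\nu\le1$, and $R\ge C$. Take $k=\lceil C_0k_0\rceil$ and $b=\lfloor p/(k\sqrt R)\rfloor$. Then $\Pr\{\mu(AQ)\le\nu\}\ge9/10$ for every $A\in\mathcal A_{n,p}$.*

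The proof is in Appendix C. The Gram matrix of the hubs can have norm of order nearly $\log p$. A sparse Hanson–Wright inequality (Zhou, 2019) would multiply this norm by $\log n$, which is too much. Lemma C.1 gains the missing factor $\log p$.

Outside the hubs, $Q^{-1}x$ equals $x$ exactly. Scaling up the hub columns of $Q$ shrinks the other entries of $Q^{-1}x$ without changing sparsity or coherence. A signal of bounded dynamic range then keeps its dominant support whenever it avoids the hubs. For a fixed $s$-sparse signal, this has probability at least $1-sp/n$.

#### 3.3.2 The Block-Hadamard Rotator

For polynomially large $p$, DogRot's form can be kept.

**Definition 3.6 (Block-Hadamard rotator).** Let $n$ and $k\le n/2$ be powers of two, and let $W$ be the $k\times k$ Walsh–Hadamard matrix with entries $\pm1$. Let $H$ be block diagonal with blocks $\begin{bmatrix}0&W\\-W^T&0\end{bmatrix}$. For a uniform signed permutation matrix $\Pi$ and $0<\epsilon\le1$, set

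$$Q=I+\sqrt\epsilon\,\Pi H\Pi^T. \tag{5}$$

**Lemma 3.7.** *This mixer is $(k+1)$-sparse, $Q^TQ=(1+\epsilon k)I$, and $Q^{-1}=(I-\sqrt\epsilon\,\Pi H\Pi^T)/(1+\epsilon k)$.*

*Proof.* Each column of $H$ has $k$ nonzeros, $H^T=-H$, and $H^2=-kI$. □

**Theorem 3.8 (Coherence of the rotator).** *For $\beta,\epsilon\in(0,1]$ there are constants $C_0,C$ with the following property. Let $n\ge C$ be a power of two, $n^\beta\le p\le n$, $\nu\le1$, and $R\ge C$. Let $k\in[C_0k_0,2C_0k_0]$ be a power of two. Then $\Pr\{\mu(AQ)\le\nu\}\ge1-1/n$ for every $A\in\mathcal A_{n,p}$.*

Write $x_{\min}$ for the smallest nonzero magnitude in $x$, and $\mathrm{Top}_s$ for the indices of the $s$ largest entries.

**Theorem 3.9 (Dominant-support preservation).** *Let $x$ be fixed with exactly $s$ nonzeros, where $sk\le n^{1-\gamma}$ and $\gamma>0$. If $x_{\min}>2\lceil2/\gamma\rceil\sqrt\epsilon\,\|x\|_\infty$, then the rotator satisfies $\mathrm{Top}_s(|Q^{-1}x|)=\operatorname{supp}(x)$ with probability at least $1-1/n$.*

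Both proofs are in Appendix D. In addition, $Q^{-1}x$ has at most $s(k+1)$ nonzeros, whereas DogRot's transformed signal is dense.

### 3.4 Complexity

Suppose $A$ has $d$ rows. DogRot stores $O(n^2)$ numbers, and forming $AQ$ directly costs $O(dn^2)$. The hub mixer stores $O(nk)$ indices and costs $O(dnk)$. The rotator stores one signed permutation and costs $O(dn\log k)$ by the fast Walsh–Hadamard transform. Our lower bounds count nonzeros of $Q$. They do not bound the arithmetic cost of a mixer given in factored form.

## 4 Conclusion

In the range of Theorem 3.1, an oblivious mixer must combine on the order of $k_0$ sensing columns into a typical mixed column, and this many suffice. For Gaussian-level coherence, DogRot's $n$ nonzeros per column can be reduced to order $\sqrt{p\log n}$ and no further. The skew-symmetric form can attain this when $p$ is polynomial in $n$, but not when $\log p=o(\sqrt{\log n})$. We have not determined the best sparsity of skew-symmetric mixers for subpolynomial $p$, or the optimum for mixers that may inspect $A$.

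## A Proof of Theorem 3.2

Apart from (3), notation is local to each appendix. Unmarked norms are Euclidean or spectral.

### A.1 Randomly Repeated Bases

Choose a large constant $L$ depending on $\eta$, then $c$ small depending on $L$, and then $C$ large. We treat mixers with at most $cnk_0/2$ nonzeros. Halving $c$ at the end gives the statement.

Let $A$ have independent columns $\omega_1,\dots,\omega_n$, uniform on $\{\pm e_1,\dots,\pm e_p\}$. Then $\|A\|^2$ is the largest number of columns on one axis. By the Chernoff bound, $A\in\mathcal A_{n,p}$ with probability at least $1-pe^{-n/(3p)}=1-o(1)$. By averaging, it suffices to fix $Q$ and show that $\mu(AQ)>\nu$ with probability $1-O(1/L)-o(1)$.

We may assume that the columns of $Q$ are nonzero, and we normalize them. At least $n/2$ of them have at most $k:=ck_0$ nonzeros. Call these $f_i$. From (3),

$$p^{-1/2}=o(\nu),\qquad k/p\le\nu/R .$$

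Expanding the inner product gives, for fixed $f,f'$,$$\mathbb E\langle Af,Af'\rangle=\langle f,f'\rangle,\qquad \operatorname{Var}\langle Af,Af'\rangle\le\frac2p\|f\|^2\|f'\|^2. \tag{6}$$

If some pair has $|\langle f_i,f_j\rangle|>2\nu$, then (6) and Chebyshev's inequality finish the proof. So assume

$$|\langle f_i,f_j\rangle|\le2\nu\qquad(i\ne j). \tag{7}$$

The following standard fact is also used by Nelson & Nguyễn (2013).

**Lemma A.1.** *Suppose $N$ unit vectors have pairwise inner products at most $\alpha>0$, and each has inner product at least $\sqrt{2\alpha}$ with a common unit vector. Then $N\le1/\alpha$.*

*Proof.* The squared norm of their sum is at least $2\alpha N^2$ and at most $N+\alpha N^2$. □

Put $m_1=\lceil L^5\nu^2k\rceil$. We call a column

- *spiked* if some entry has square at least $L^2\nu$;
- *concentrated* if it is not spiked and its $m_1$ largest entries have squared norm at least $1/2$;
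- *diffuse* otherwise.

At least $n/6$ columns have the same type. We treat the types in turn.

### A.2 Spiked Columns

By (7) and Lemma A.1, each coordinate carries a spike of at most $1/\nu$ columns. Select $N\ge\nu n/6$ columns with spikes at distinct coordinates $a_i$.

Say that a pair $i,j$ *collides* if $\omega_{a_i}=\pm\omega_{a_j}$. These events are pairwise independent and have probability $1/p$. Their number $Z$ has mean $\binom N2/p\to\infty$. Hence $Z\ge\mathbb EZ/2$ with probability $1-o(1)$.

Call a pair *regular* if $f_{i,a_j}^2\le\nu$ and $f_{j,a_i}^2\le\nu$. At most $N/\nu=o(N^2)$ pairs are irregular. For a regular pair, condition on $\omega_{a_j}=\sigma\omega_{a_i}$ with $\sigma=\pm1$. This merges two coordinates. It replaces $f_i,f_j$ by vectors of squared norm at most $2$, with inner product

$$\langle f_i,f_j\rangle+\sigma(f_{i,a_i}f_{j,a_j}+f_{i,a_j}f_{j,a_i}).$$

Its magnitude is at least $(L^2-3)\nu$. By (6), the two images have coherence above $\nu$ with conditional probability $1-o(1)$. The expected number of colliding pairs without this property is therefore $o(\mathbb EZ)$. Markov's inequality finishes this case.

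### A.3 Concentrated Columns

A concentrated column has no spike, so $m_1\ge1/(2L^2\nu)\ge2$. Therefore $m_1\le2L^5c\nu t\le p$.

Let $g$ be the restriction of such a column $f$ to its $m_1$ largest entries. The vector $Ag$ is $m_1$-sparse. By (6), the cosine between $Af$ and $Ag$ is at least $0.6$ with probability $1-O(1/p)$. With probability $1-o(1)$, this holds for at least $n/12$ columns.

The $m_1$-sparse unit vectors in $\mathbb R^p$ have a $0.1$-net of size at most $(60p/m_1)^{m_1}$. The logarithm of this size is at most

$$2L^5c\nu t\,\log\frac{R^2}{c\nu^3}\le\frac\ell2$$

for small $c$. Some net point thus has inner product at least $1/2$ with at least $\sqrt n/12$ normalized images. Lemma A.1 gives $\mu(AQ)>1/8\ge\nu$.

### A.4 Diffuse Columns: Extracting a Spread Family

Let $f^*_j$ be the $j$th largest magnitude in a diffuse column. Since $\sum_{j\le k}(4\sqrt{kj})^{-1}\le1/2$, some $j>m_1$ has $(f_j^*)^2\ge(4\sqrt{kj})^{-1}$. Round $j$ down to a power of two $m$. Then $m_1/2\le m\le k$, and at least $m$ entries have square at least

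$$\theta^2:=\frac1{6\sqrt{km}} .$$

At least $n/\ell^2$ columns share the same $m$. Call this family $\mathcal F_0$. For $i\in\mathcal F_0$, let $D_i$ consist of $m$ *signed coordinates* $(a,\operatorname{sign}f_{i,a})$ with $|f_{i,a}|\ge\theta$. Define

$$r=\lceil L^2\nu/\theta^2\rceil,\qquad \kappa=L^2pr/m^2,\qquad \chi=\sqrt{m/k}\le1 .$$

There is no spike, so $\theta^2<L^2\nu$. Hence $6L^2ct\chi\le r\le12L^2ct\chi$, and $\kappa$ lies between $6$ and $12$ times $L^4R\log R/(c\chi^3)$. It follows that

$$r\le m/4,\qquad \kappa\ge Rk/m,\qquad \kappa^{2r}\le n^{1/4}. \tag{8}$$

The first inequality uses $m\ge L^5\nu^2k/2$. The last uses

$$2r\log\kappa\le24L^2ct\chi\,\log\frac{12L^4R^2}{c\chi^3}\le\frac\ell4,$$

which holds for small $c$ because $\chi\log(1/\chi)\le1$.

For a set $U$ of signed coordinates, let $\mathcal F(U)=\{i\in\mathcal F_0:U\subseteq D_i\}$. Choose $U$ to maximize $\kappa^{|U|}|\mathcal F(U)|$ subject to $|U|\le2r$. Comparison with the empty set gives $|\mathcal F(U)|\ge n^{3/4}/\ell^2>1/\nu$.

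If $|U|\ge r$, all these columns have inner product at least $\theta\sqrt r\ge L\sqrt\nu$ with the normalized sign vector of $U$. This contradicts (7) and Lemma A.1. Thus $|U|<r$, and maximality gives

$$|\mathcal F(U\cup V)|\le\kappa^{-|V|}|\mathcal F(U)|\qquad\text{if }V\cap U=\emptyset\text{ and }|V|\le r. \tag{9}$$

Fix a column $f_0$ of $\mathcal F_0$, with support $S_0$. Obtain $D_i'$ from $D_i\setminus U$ by deleting the elements with coordinate in $S_0$. By (8) and (9), the average number deleted, over $i\in\mathcal F(U)$, is at most $2k/\kappa\le2m/R$. So at least half of these $i$ have $|D_i'|\ge m/2$. The column $f_0$ is not among them.

Let $\pi$ be the following law on pairs $(i,T)$. The index $i$ is uniform among those just described, and $T$ is a uniform $r$-subset of $D_i'$. For nonempty $V$, (9) gives

$$\pi\{V\subseteq T\}\le2\kappa^{-|V|}\left(\frac{2r}m\right)^{|V|}\le\left(\frac{4m}{L^2p}\right)^{|V|}. \tag{10}$$

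### A.5 Diffuse Columns: Finding a Correlated Pair

Reveal $\omega_a$ for $a\in S_0$, and put $y=Af_0$. Let $\mathcal H$ be the set of signed basis vectors $\omega$ with $\langle\omega,y\rangle\ge\theta$. A coordinate of $S_0$ shares its axis with another with probability at most $k/p$. So, with probability $1-2k/p-o(1)$,

$$|\mathcal H|\ge m/2,\qquad\|y\|\le2 .$$

We work conditionally on such an outcome. Always $\|y\|_1\le\sqrt k$.

Say that $(a,\sigma)$ is *hit* if $\sigma\omega_a\in\mathcal H$. For $a\notin S_0$ this has probability $\rho=|\mathcal H|/(2p)\ge m/(4p)$. A set is hit if all its elements are. Opposite signs of one coordinate cannot both be hit.

**Planting.** Draw $(i,T)\sim\pi$ independently of $A$. Form $\tilde A$ from $A$ by redrawing $\omega_a$ uniformly from $\sigma\mathcal H$ for each $(a,\sigma)\in T$. The density of $\tilde A$ relative to the law of $A$ is

$$\mathcal Z(\tilde A)=\rho^{-r}\,\pi\{T''\text{ is hit in }\tilde A\}.$$

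In particular, $\Pr\{\mathcal Z(\tilde A)\le1/L\}\le1/L$.

Using fresh randomness, draw $(i',T')$ from the conditional law of $(i,T)$ given $\tilde A$. This law has weights $\pi(i',T')\rho^{-r}\mathbf 1\{T'\text{ is hit in }\tilde A\}/\mathcal Z(\tilde A)$. Given $T$, a fixed set $T''$ in the support of $\pi$ is hit in $\tilde A$ with probability at most $\rho^{r-|T\cap T''|}$. By (10),

$$\Pr\{|T\cap T'|\ge r/2\}\le\frac1L+L\,\mathbb E\sum_{\substack{V\subseteq T\\|V|\ge r/2}}\rho^{-|V|}\pi\{V\subseteq T''\}\le\frac1L+L\,2^r\left(\frac{16}{L^2}\right)^{\lceil r/2\rceil}\le\frac{65}L. \tag{11}$$

**Returning to $A$.** Put $f'=f_{i'}$. We use two distributional facts. First, $(i',T',\tilde A)$ has the same law as $(i,T,\tilde A)$. Second, given $(T,\tilde A,i',T')$, the original columns of $A$ indexed by $T$ are independent and uniform.

Split $\langle Af',y\rangle=\sum_af'_a\langle\omega_a,y\rangle$ into four parts.

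1. *Coordinates in $S_0$.* The law of $i'$ does not depend on the columns indexed by $S_0$. Averaging over those columns, (6) and (7) show that this part is below $-3\nu$ with probability $o(1)$.
2. *Coordinates of $T'\setminus T$.* Here $A$ and $\tilde A$ agree, and every term is at least $\theta^2$. Outside the event in (11), this part is at least $r\theta^2/2\ge L^2\nu/2$.
3. *Coordinates outside $S_0$, $T$, and $T'$.* Again $A$ and $\tilde A$ agree. Bound this part by the sum of absolute terms for $\tilde A$ over all coordinates outside $S_0$ and $T'$. By the first fact, that sum has mean at most $\|f'\|_1\|y\|_1/p\le k/p\le\nu$.
4. *Coordinates of $T$.* By the second fact, the sum of absolute terms again has mean at most $\nu$.

By Markov's inequality, $\langle Af',y\rangle\ge(L^2/2-L-3)\nu$ with probability $1-O(1/L)-o(1)$.

It remains to bound $\|Af'\|$. Suppose $\|g\|\le1$, $g$ has at most $k'$ nonzeros, and the corresponding columns of a matrix $B$ lie on independent axes, each uniform over a set of $p'$ axes. Taking absolute values entrywise,

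$$\mathbb E\bigl\||B||g|\bigr\|^2\le1+k'/p' .$$

The norm on the left can only decrease when entries of $g$ are deleted. Apply this with $(k',p')=(r,|\mathcal H|)$ to part 2, and with $(k,p)$ to parts 3 and 4. Part 1 is covered by (6). Each of the four parts of $Af'$ thus has mean squared norm $O(1)$, and $\|Af'\|\le L$ with probability $1-O(1/L)$.

On these events the cosine between $Af'$ and $Af_0$ is at least $(L^2/2-L-3)\nu/(2L)>\nu$. Since $2k/p\le2/R=O(1/L)$, the proof is complete. □

## B Proof of Proposition 3.3

Use the random matrix of Appendix A.1. As there, fix $Q$ and normalize its columns. Put $k=u^2/(20\nu)$, which is at most $n^{1/8}$ for large $n$. A column's support meets those of at most $k^2$ columns. We can therefore select $n^{3/4}$ columns with disjoint supports.

For such a column $f$, let $z$ be the sum of its $u$ largest magnitudes. Every other entry has magnitude at most $z/u$, so $1\le z^2(1+k/u^2)$. Thus

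$$z^2\ge z_0^2:=\frac{u^2}{u^2+k}=\frac{20\nu}{1+20\nu}\ge13\nu .$$

With probability at least $(2p)^{-u}\ge n^{-1/4}$, each nonzero entry among these $u$ satisfies $\operatorname{sign}(f_a)\omega_a=e_1$. These events are independent across the selected columns. With probability $1-o(1)$, two of them occur.

Take the first two such columns. Their images are $ze_1+Ag$ and $z'e_1+Ag'$, where $g,g'$ have disjoint supports and norm at most one. The columns of $A$ on these supports are still independent and uniform. With probability $1-o(1)$, we have $\|Ag\|,\|Ag'\|\le2$, while $\langle e_1,Ag\rangle$, $\langle e_1,Ag'\rangle$, and $\langle Ag,Ag'\rangle$ are all $o(\nu)$. The cosine between the images is then at least

$$\frac{zz'}{(z+2)(z'+2)}-o(\nu)\ge\frac{z_0^2}9-o(\nu)>\nu. \qquad\square$$

## C Proof of Theorem 3.5

We first fix $C_0$ and then take $R$ and $n$ sufficiently large. Put $\Lambda=\log b$ and $u=8\log p/\log R$. Since $R\le p/\ell$, we have $u\ge8$ and $t\ge1$. The definitions of $k$ and $b$, together with $p\ge\ell^2$, give

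$$p^{1/5}\le\frac{\sqrt{p/\ell}}{4C_0}\le b\le p,\qquad m\le\frac p{\sqrt R},\qquad\frac kb\le\frac{8C_0^2\,\ell}{\sqrt R\,\log^2R}. \tag{12}$$

In particular, $2m+1\le b^6$ and $u\le b^{1/8}$.

### C.1 A Sparse Bilinear Inequality

A group sign vector $\xi$ satisfies

$$\log\mathbb Ee^{\langle w,\xi\rangle}\le\sum_a\log\Bigl(1+\frac{\cosh w_a-1}b\Bigr)\le\min\Bigl\{\frac1b\sum_a(\cosh w_a-1),\ \frac{2\|w\|^2}\Lambda\Bigr\}. \tag{13}$$

The first step applies $1+\sum x_a\le\prod(1+x_a)$ within each group. For the quadratic bound, a summand is at most $|w_a|$, which suffices when $|w_a|\ge\Lambda/2$. Otherwise it is at most $w_a^2e^{|w_a|}/b\le w_a^2/\sqrt b$.

**Lemma C.1.** *Let $M\in\mathbb R^{m\times m}$ have entries in $[-1,1]$, with $\|M\|\le u$ and $\|M\|_F^2\le4m$. For independent group sign vectors $\xi,\xi'$,*

$$\Pr\{|\xi^TM\xi'|>C_1t\}\le n^{-6},$$

*where $C_1\ge1$ is an absolute constant that does not depend on $C_0$.*

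*Proof.* Put $y=M\xi'$, $j=\lceil7\ell/\Lambda\rceil$, $h=\lceil\sqrt b\rceil$, and $K=144$. Then $e^{-j\Lambda}\le n^{-7}$ and $uj\le320t$. Steps 1–3 establish three properties of $y$, each failing with probability at most $n^{-7}$.

*Step 1: any $3j$ entries of $y$ have absolute sum at most $22uj$.* There are at most $(2m+1)^{3j}\le e^{18j\Lambda}$ vectors $z\in\{0,\pm1\}^m$ with at most $3j$ nonzeros. Each has $\|M^Tz\|\le u\sqrt{3j}$. The quadratic bound in (13) gives $\Pr\{\langle z,y\rangle>22uj\}\le e^{-19j\Lambda}$. Take a union bound.

*Step 2: the set $B=\{a:|y_a|>K\}$ has fewer than $jh$ elements.* Put $\theta_1=\Lambda/8$. Call a vector $z\in\{0,\pm1\}^m$ with $j$ nonzeros *admissible* if it has a decomposition $M^Tz=w+\zeta$ with

$$\|w\|^2\le j,\qquad\frac1b\sum_{a'}\bigl(\cosh(\theta_1\zeta_{a'})-1\bigr)\le2j .$$

Admissibility does not depend on $\xi'$. By Cauchy–Schwarz and (13), an admissible $z$ satisfies

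$$\log\mathbb Ee^{\theta_1\langle z,y\rangle/2}\le j\Lambda/64+j .$$

Now $\theta_1K/2=9\Lambda$, and there are at most $e^{6j\Lambda}$ choices of $z$. Except with probability $e^{-j\Lambda}$, every admissible $z$ therefore has $\langle z,y\rangle\le Kj$.

Suppose $|B|\ge jh$. We construct an admissible $z$ that violates this bound. Take $j$ disjoint $h$-subsets of $B$. Choose one element uniformly from each, and give it the sign of the corresponding entry of $y$. Every resulting $z$ has $\langle z,y\rangle>Kj$.

Let $w=\mathbb E_zM^Tz$ and $\zeta=M^Tz-w$. Then $\|w\|^2\le u^2j/h\le j$. Each $\zeta_{a'}$ is a sum of independent centered terms bounded by $2$. Rows and columns of $M$ have norm at most $u$, so the variances $v_{a'}$ satisfy

$$v_{a'}\le u^2/h\le b^{-1/4},\qquad\sum_{a'}v_{a'}\le ju^2 .$$

Bennett's bound on the moment generating function gives

$$\mathbb E_z\cosh(\theta_1\zeta_{a'})\le\exp(v_{a'}e^{2\theta_1})\le1+2v_{a'}b^{1/4}.$$

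Hence $\mathbb E_z\sum_{a'}(\cosh(\theta_1\zeta_{a'})-1)\le2j\sqrt b$, and some choice of $z$ is admissible.

*Step 3: $\|y\|^2\le16k+28u^2\ell$.* Put $\lambda=1/(4u^2)$, and let $S$ be the support of $\xi'$. Use $e^{\lambda\|y\|^2}=\mathbb E_ge^{\sqrt{2\lambda}\langle g,y\rangle}$ for a standard Gaussian vector $g$, and average over the signs of $\xi'$. This gives

$$\mathbb E[e^{\lambda\|y\|^2}\mid S]\le\det(I-2\lambda M_S^TM_S)^{-1/2}\le e^{2\lambda\|M_S\|_F^2}.$$

Averaging over the independent groups bounds the right side by $e^{4\lambda\|M\|_F^2/b}\le e^{16\lambda k}$. Apply Markov's inequality.

*Step 4: multiplying by $\xi$.* Fix $y$ with these three properties. The probability that $\xi$ has at least $3j$ nonzeros in $B$ is at most

$$\binom{jh}{3j}b^{-3j}\le\Bigl(\frac{eh}{3b}\Bigr)^{3j}\le b^{-j}\le n^{-7}.$$

Otherwise Step 1 gives $|\langle\xi,y_B\rangle|\le22uj\le7040t$.

For the remaining entries, put $\theta_2=\log R/(4K)$. By (13),

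$$\log\mathbb Ee^{\pm\theta_2\langle\xi,y_{B^c}\rangle}\le\frac{\theta_2^2R^{1/4}}b\,(16k+28u^2\ell)\le\ell .$$

Indeed, by (12) the first term is $O(C_0^2R^{-1/4}\ell)$. The second is $o(\ell)$, because $u\theta_2\le\log p$ and $R^{1/4}/b\le4C_0p^{-1/8}$. Thus $|\langle\xi,y_{B^c}\rangle|\le8\ell/\theta_2=32Kt$, except with probability $2n^{-7}$. The total failure probability is at most $6n^{-7}$. □

### C.2 The Gram Matrix of the Hubs

Let $V=AE$ and $G=V^TV$. The entries of $G$ lie in $[-1,1]$, and its diagonal entries equal one. Each off-diagonal entry has second moment at most $2/p$. By Markov's inequality,

$$\Pr\{\|G\|_F^2>4m\}\le m/p\le R^{-1/2}.$$

For the spectral norm we use the intrinsic matrix Chernoff inequality (Tropp, 2015, Theorem 7.2.1). Let $Y$ be a sum of independent positive semidefinite matrices of norm at most one, and let $\mathbb EY\preceq\Sigma$. Then, for $u\ge1+\|\Sigma\|$,

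$$\Pr\{\|Y\|\ge u\}\le2\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\Bigl(\frac{e\|\Sigma\|}u\Bigr)^u .$$

Take $Y=VV^T$. Obtain $\Sigma$ from $\mathbb EY=(m/n)AA^T$ by raising one top eigenvalue to $2m/p$. Then $\operatorname{tr}\Sigma/\|\Sigma\|\le p$, and

$$\Pr\{\|G\|\ge u\}\le2pR^{-u/2}=2p^{-3}.$$

Fix hubs for which $G$ satisfies the hypotheses of Lemma C.1.

### C.3 Inner Products and Norms

Let $\xi_i$ be the columns of $\Xi$. By Lemma C.1, $|\langle V\xi_i,V\xi_{i'}\rangle|\le C_1t$ for all $i\ne i'$, except with probability $n^{-4}$.

For the norms, let $J$ be a uniformly random union of groups. Then

$$\|V\xi\|^2-k=4\,\mathbb E_J\,\xi_J^TG\,\xi_{J^c}.$$

For each fixed $J$, the form on the right is covered by Lemma C.1, applied to the corresponding block of $G$ padded with zeros. Its magnitude never exceeds $k^2\le n^2$. By Jensen's inequality,

$$\mathbb E\Bigl(\tfrac14\bigl|\|V\xi\|^2-k\bigr|-C_1t\Bigr)_+\le n^{-4}.$$

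Consequently $\|V\xi_i\|^2\ge k-8C_1t$ for all $i$, except with probability $n^{-3}$.

Set $C_0=16C_1$. Then $\mu(V\Xi)\le\nu/8$. The columns of $AQ/\tau$ differ from those of $V\Xi$ by vectors of norm at most $1/n=o(\nu)$. Hence $\mu(AQ)\le\nu$. The total failure probability is at most $R^{-1/2}+o(1)\le1/10$. □

## D Analysis of the Block-Hadamard Rotator

### D.1 Proof of Theorem 3.8

We use Freedman's inequality (Freedman, 1975, Theorem 1.6) in the following form. Suppose a martingale starts at zero, has increments bounded in magnitude by $D$, and has conditional variances summing to at most $v$. Then its magnitude ever reaches $x$ with probability at most

$$2\bigl(ev/(Dx)\bigr)^{x/D}. \tag{14}$$

Up to signs and order, the columns of $AQ$ are the vectors $A\Pi w$, where $w$ ranges over the columns of $I+\sqrt\epsilon H$. These $w$ are orthogonal. Each has squared norm $1+\epsilon k$ and $k+1$ nonzero entries, all of magnitude at most one.

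Fix two of them, $w$ and $w'$, possibly equal. Reveal in order the columns $X_a$ of $A\Pi$ indexed by their supports. Since $k=O(\sqrt{p\ell})$, there are at most $2k+2\le n/2$ of these. Given the past, $X_a$ is symmetric and

$$\mathbb E[X_aX_a^T\mid\text{past}]\preceq\frac2nAA^T\preceq\frac4pI .$$

Put $Y_a=\sum_{a'<a}w_{a'}X_{a'}$ and $Y_a'=\sum_{a'<a}w'_{a'}X_{a'}$. Let $K=\lceil15/\beta\rceil$.

For a fixed column $x$ of $A$, the martingale $\langle x,Y_a\rangle$ has increments bounded by one. Its total conditional variance is at most $4(k+1)/p\le p^{-1/3}/e$. By (14), its magnitude reaches $K$ with probability at most $2n^{-5}$. The same holds for $Y_a'$. Except with probability $4n^{-4}$, therefore,

$$|\langle x,Y_a\rangle|\le K\quad\text{and}\quad|\langle x,Y'_a\rangle|\le K\qquad\text{for all }a\text{ and all columns }x\text{ of }A. \tag{15}$$

Each $X_{a'}$ is a signed column of $A$, so (15) also gives $\|Y_a\|^2,\|Y'_a\|^2\le K(k+1)$. Now write

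$$\langle A\Pi w,A\Pi w'\rangle-\langle w,w'\rangle=\sum_a\langle X_a,\ w'_aY_a+w_aY'_a\rangle .$$

Stop this martingale just before the first index at which (15) fails. Its increments are then bounded by $2K$, and its total conditional variance is at most $128Kk^2/p$. Apply (14) at level $20Kt$. The base is at most $36C_0^2/(R\log R)\le R^{-1/2}$, and the exponent is $10t$. The failure probability is at most $2n^{-5}$.

Take $C_0=80K/\epsilon$ and a union bound over $w,w'$. With probability at least $1-1/n$, every entry of $(AQ)^T(AQ)-(1+\epsilon k)I$ has magnitude at most $20Kt\le\nu\epsilon k/4$. This implies $\mu(AQ)\le\nu$. □

### D.2 Proof of Theorem 3.9

Each row of $H$ is supported on one of $n/k$ half-blocks of size $k$. After the permutation, each half-block is a uniform $k$-subset of $[n]$. Put $r=\lceil2/\gamma\rceil$. A given half-block contains at least $r$ support points of $x$ with probability at most

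$$\binom kr\Bigl(\frac sn\Bigr)^r\le n^{-\gamma r}\le n^{-2}.$$

With probability at least $1-1/n$, no half-block does. Lemma 3.7 then gives

$$\|(1+\epsilon k)Q^{-1}x-x\|_\infty\le r\sqrt\epsilon\,\|x\|_\infty<x_{\min}/2 .$$

Every entry of $Q^{-1}x$ on the support is therefore larger in magnitude than every entry off it. □
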